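# Uniform exponential concentration in quantum reservoirs with symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum reservoir computer applies one fixed unitary, over and over, to a stream of inputs that is unknown when the device is built. Existing theorems on output concentration in scrambling reservoirs concern a prescribed input series at a prescribed time and, when symmetries are present, do not account for the reuse of the unitary. In this work, we remove these restrictions. For any commuting symmetries with exponentially large sectors, a single typical scrambler concentrates simultaneously for all initial states, all input series and all times after a washout. The condition is that no sector comes close to fixing the state of the input qubits, and the conclusion fails whenever a sector does fix it. The rate is optimal up to a polynomial factor. We then show that the sector populations follow a classical Markov chain, and we deduce the echo state property from that of the chain. Finally, we obtain the outputs of the magnetization-conserving scrambler, whose small sectors place it outside the earlier theorem.

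*Introduction –* Quantum reservoir computing (QRC) processes a time series by feeding it into a fixed quantum system and training a linear readout of measured observables [1]. Ergodic dynamics makes good reservoirs at small sizes [2]. At large sizes it brings exponential concentration, already familiar from quantum kernels [3], so that resolving the dependence of an output on the data takes exponentially many measurements.

Sannia, Giorgi and Zambrini [4] studied how symmetries modify this effect. They model the evolution by an independent 2-design in each symmetry sector. Their main theorem says that, if all sectors are exponentially large, an observable with bounded trace in each sector has an exponentially small output with high probability. The proof averages over the last application of the unitary with the incoming state held fixed. This is exact if a new unitary is drawn at every step, but in a reservoir the incoming state was produced by the same unitary. The statement also concerns one input series at one time. It leaves open whether a given device escapes concentration for some other series, or at a later time.

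Reuse has been analyzed in the absence of symmetries. Xiong *et al.* [5] obtain the leading output variance for a prescribed series, together with ensemble-averaged memory indicators. They point out that these indicators do not certify the echo state property. Wang [6] shows that a temporal kernel self-averages at fixed history length. For the iteration of a single random channel, convergence and spectral gaps are known [7–9].

Here we treat arbitrary commuting symmetries and a reused unitary, and we bound the worst case over initial states, input series and times.

*Quantum reservoir model –* The reservoir has $n$ qubits, split into an input register $A$ of $m$ qubits and a memory $B$, with $1\le m<n$. We put $N=2^n$ and $d=2^m$. Given input states $\sigma_1,\sigma_2,\dots$ of $A$, the update is the erase-and-write map [1,4]

$$\rho_k=U\,\mathcal R_{\sigma_k}(\rho_{k-1})\,U^\dagger,\qquad \mathcal R_\sigma(\rho)=\sigma\otimes\operatorname{Tr}_A\rho. \tag{1}$$

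An *observable* is a Hermitian operator $\mathcal O$ with operator norm $\|\mathcal O\|\le1$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$.

The symmetries enter through the projectors $P_1,\dots,P_L$ onto their joint eigenspaces, called sectors. Any orthogonal decomposition of the Hilbert space is allowed. We write

$$D_l=\operatorname{Tr}P_l,\qquad D=\min_lD_l,\qquad \omega_l=P_l/D_l,\qquad \alpha^k_l=\operatorname{Tr}(P_l\rho_k).$$

The *Haar scrambler* is $U=\bigoplus_lU_l$ with independent Haar-distributed blocks. A *scrambler of order $K$* is a random block-diagonal unitary with the same averages of $U^{\otimes t}\otimes\bar U^{\otimes t}$ for all $t\le K$. The unitary is drawn once, and all probabilities refer to this draw.

Concentration means that an output reveals only the sector populations. We therefore study

$$\delta_k(\mathcal O)=\operatorname{Tr}(\mathcal O\rho_k)-\sum_l\alpha_l^k\operatorname{Tr}(\mathcal O\omega_l). \tag{2}$$

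Under the hypothesis $\operatorname{Tr}(P_l\mathcal O)=O(1)$ of Ref. [4], the subtracted term is $O(1/D)$. We do not need that hypothesis.

*Theory framework –* Two numbers describe how the sectors meet the input register. The first is

$$\lambda=\max_l\|\operatorname{Tr}_B\omega_l\|\in[1/d,1]. \tag{3}$$

It equals $1$ exactly when some sector forces $A$ into a pure state. With no symmetry, or with the parity $Z_1\cdots Z_n$, it equals $1/d$.

For the second, call sectors $j$ and $l$ adjacent if $P_j(Y\otimes I)P_l\ne0$ for some operator $Y$ on $A$. Let $\Delta\le L$ be the largest number of sectors adjacent to a given one. If the symmetries are Pauli strings, or if they are sums of single-qubit terms, then $\Delta\le d^2$. Indeed, the operators on $A$ then have a basis whose elements send each sector into a single sector.

We also need the column-stochastic matrices and the maps

$$(M_\sigma)_{jl}=\operatorname{Tr}[P_j\mathcal R_\sigma(\omega_l)],\qquad \Pi(Y)=\sum_l\operatorname{Tr}(P_lY)\,\omega_l,$$

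$$\mathcal V(Y)=UYU^\dagger-\Pi(Y),\qquad W_{\sigma_1\dots\sigma_r}=\mathcal V\mathcal R_{\sigma_r}\cdots\mathcal V\mathcal R_{\sigma_1}.$$

Equation (1) reads $\rho_k=\Pi\rho_k+\mathcal V\mathcal R_{\sigma_k}\rho_{k-1}$. Iterating it, as in the projection method of Zwanzig [10], gives for $1\le r\le k$

$$\rho_k-\Pi\rho_k=\sum_{j=1}^{r-1}\sum_l\alpha_l^{k-j}\,W_{\sigma_{k-j+1}\dots\sigma_k}(\omega_l)+W_{\sigma_{k-r+1}\dots\sigma_k}(\rho_{k-r}). \tag{4}$$

The populations depend on $U$, but they enter only as convex weights. It therefore suffices to control the maps $W$. This is done by our first result, proven, like the others, in the Supplementary Material.

**Lemma 1** (Moments of the fluctuations): *For each $c>0$ there is a constant $C_0$ with the following property. Suppose $D\ge2^{cn}$. Let $p\ge2$ be even, let $r\ge1$, and let $U$ be a scrambler of order $K$, where $K\ge\max\{pr,d\}$ and $K^{C_0}\le D$. Fix a state $\rho$, pure inputs $\sigma_1,\dots,\sigma_r$, and an observable $\mathcal O$ supported on a set $S$ of sectors. Put*

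$$\mu_l=\|P_l\mathcal R_{\sigma_1}(\rho)P_l\|_2,\qquad \nu=\sum_{l\in S}(M_{\sigma_r}\cdots M_{\sigma_2}\mu)_l\le\sum_l\mu_l\le1.$$

*Then $f=\operatorname{Tr}[\mathcal O\,W_{\sigma_1\dots\sigma_r}(\rho)]$ satisfies*

$$(\mathbb Ef^p)^{1/p}\le K^{C_0}\min\{\nu/\sqrt D,\ \lambda^{r/4}\}+N^{-10}. \tag{5}$$

The proof starts from the Weingarten formula [11] and its expansion in monotone words [12]. Centering the Weingarten calculus is an idea of Bordenave and Collins [13]; see Ref. [14] for a treatment of random permutations by monotone words. The new step is to bound each term by comparing two Markov chains, one following the kets and one following the bras. This works even for exponentially many sectors of very different dimensions.

**Theorem 1** (Uniform exponential concentration): *For each $c>0$ there is a constant $C$ with the following property. Suppose $D\ge2^{cn}$. Let $T\ge n$ be an integer, let $\kappa\ge CdT$ be an even integer, and let $U$ be a scrambler of order $\kappa^3$. Fix an observable $\mathcal O$.*

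*(a) For any fixed $\rho_0$, with probability at least $1-e^{-\kappa^2/2}$,*

$$\sup_{\sigma_1,\sigma_2,\dots}\ \max_{1\le k\le T}|\delta_k(\mathcal O)|\le\frac{\kappa^C}{\sqrt D}.$$

*(b) If $\lambda<1$ and $T\ge Cn/(1-\lambda)$, then with probability at least $1-e^{-\kappa^2/2}$,*

$$\sup_{\rho_0}\ \sup_{\sigma_1,\sigma_2,\dots}\ \sup_{k\ge T}|\delta_k(\mathcal O)|\le\frac{\kappa^C\sqrt{\min\{\Delta,D\}}}{D}. \tag{6}$$

For fixed $m$ and $\lambda$ bounded away from $1$, both $T$ and $\kappa$ can be taken of order $n$. For Pauli or additive symmetries, the bound (6) is then $\mathrm{poly}(n)/D$. It holds forever, even if the inputs and the initial state are chosen with full knowledge of $U$. The failure probability is $e^{-\Omega(n^2)}$, so all $4^n$ Pauli strings are covered at once.

The next statement shows which features of part (b) cannot be improved.

**Proposition 1** (Sharpness):

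*(i) For any sectors with $\lambda=1$ and $D\ge2$, there is an observable such that, for every block-diagonal $U$ and every $k$, some initial state and inputs give $\delta_k=1$.*

*(ii) Let $m=1$, with no symmetry or with parity symmetry. Let $\rho_0$ be pure and all inputs be $|+\rangle\langle+|$. For every block-diagonal $U$ and every $k\ge1$, some Pauli string has $|\delta_k|\ge N^{-1}\sqrt{2^{\max\{n-k,1\}}-1}$.*

*(iii) Without symmetry, for every Clifford $U$, every Pauli string other than $I$ and every $k$, some initial state and inputs give $|\delta_k|=1$.*

By (i), the condition $\lambda<1$ is necessary for every symmetry. By (ii), the rate $1/D$ is optimal up to the polynomial factor, and reaching it takes a washout linear in $n$. By (iii), the 2-design hypothesis of Ref. [4] cannot yield (6), since the Clifford group is a 2-design [15].

It remains to identify the populations in Eq. (2).

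**Theorem 2** (Classical population dynamics): *Under the hypotheses of Theorem 1(b), and on the same event, every initial state and every input series satisfy*

$$\|\alpha^{k+1}-M_{\sigma_{k+1}}\alpha^k\|_1\le\beta:=\kappa^C\Delta^{3/2}/D\qquad\text{for all }k\ge T.$$

The matrices $M_\sigma$ do not depend on $U$. Let $\pi^k=M_{\sigma_k}\pi^{k-1}$ be the classical chain that they define, started from any probability vector $\pi^0$.

**Corollary 1** (Echo state property): *Suppose in addition that every product of $\tau$ matrices $M_\sigma$ shrinks the $\ell_1$ norm of zero-sum vectors by a factor of at least $4$, and that $\tau\beta\le1/4$. On the same event, any two trajectories driven by the same inputs obey*

$$\|\rho_k-\rho_k'\|_1\le2N^3\,2^{-\lfloor k/(\tau+T)\rfloor}.$$

*Moreover, for $k\ge T$,*

$$\Big|\operatorname{Tr}(\mathcal O\rho_k)-\sum_l\pi_l^k\operatorname{Tr}(\mathcal O\omega_l)\Big|\le3\tau\beta+2\cdot4^{-\lfloor(k-T)/\tau\rfloor}.$$

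Reference [4] argues that fading memory of the populations should imply the echo state property. Corollary 1 establishes this in trace norm for an individual reservoir. For parity symmetry one can take $\tau=1$.

*QRC with a magnetization-conserving reservoir –* The central example of Ref. [4] has $m=1$ and conserves the number $l$ of qubits in the state $|1\rangle$. Here $D_l=\binom nl$, so $D=1$, and neither the earlier theorem nor Theorem 1 applies. With $s_k=\langle1|\sigma_k|1\rangle$, the classical chain moves

$$l\to l+1\ \text{ with probability }\Big(1-\frac ln\Big)s_k,\qquad l\to l-1\ \text{ with probability }\frac ln(1-s_k). \tag{7}$$

For $s_k=1$ this is the averaged recursion found in Ref. [4]. We show that a fixed scrambler expels every state from the small sectors, after which Theorem 1 takes over.

**Theorem 3** (Conserved magnetization): *For each $0<\epsilon<1/2$ there are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $U$ be the Haar scrambler for these sectors, and fix a list of at most $4^n$ observables. With probability at least $1-e^{-\gamma n}$,*

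$$\Big|\operatorname{Tr}(\mathcal O\rho_k)-\sum_{l=0}^n\pi_l^k\operatorname{Tr}(\mathcal O\omega_l)\Big|\le e^{-\gamma n}$$

*for every $\mathcal O$ in the list, every $\rho_0$ and $\pi^0$, every input series with all $s_j\in[\epsilon,1-\epsilon]$, and every $k\ge2n^2$.*

The inputs may be coherent, but some restriction on the $s_j$ is needed. Starting from $|0\cdots0\rangle$, a run of zeros followed by a single one produces a random vector in dimension $n$, whose fluctuations are only polynomially small.

Theorem 3 makes the output layer explicit. The state $\sum_l\pi_l^k\omega_l$ describes $n$ exchangeable classical bits. At step $k$ a uniformly chosen bit is overwritten by a fresh one, equal to $1$ with probability $s_k$. The probability $z_h^k$ that $h$ given bits all equal $1$ therefore satisfies

$$z_h^k=\Big(1-\frac hn\Big)z_h^{k-1}+\frac hn\,s_k\,z_{h-1}^{k-1},\qquad z_0^k=1. \tag{8}$$

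Up to exponentially small errors, all Pauli strings of weight at most $h$ thus supply only the $h$ features $z_1,\dots,z_h$. In particular, every $\langle Z_i\rangle_k$ is close to $1-2z_1^k$, where $z_1$ is a moving average of the inputs over about $n$ steps. For independent and identically distributed inputs, the stationary variance of $1-2z_1^k$ is $4\operatorname{Var}(s)/(2n-1)$. This signal shrinks with $n$, but polynomially many measurements resolve it.

*Discussion and conclusion –* We have extended the concentration theorem of Ref. [4] from one step of one trajectory to the whole operation of a fixed device. Under the conditions of Theorem 1(b), no choice of inputs lets a prescribed observable see more than the sector populations after the washout. When $\Delta$ is small, these populations are those of a classical Markov chain. The signals that a symmetry protects can then be computed without knowing the unitary.

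The results concern random scramblers, and we make no claim about a specific Hamiltonian such as the Ising model. We have not optimized the exponent $C$ or the order of the scrambler, so the bounds are informative only for large $n$. Non-commuting symmetries, for which the surviving variables need not be classical, remain to be studied.

## References

[1] K. Fujii and K. Nakajima, Phys. Rev. Applied **8**, 024030 (2017).

[2] R. Martínez-Peña, G. L. Giorgi, J. Nokkala, M. C. Soriano, and R. Zambrini, Phys. Rev. Lett. **127**, 100502 (2021).

[3] S. Thanasilp, S. Wang, M. Cerezo, and Z. Holmes, Nat. Commun. **15**, 5200 (2024).

[4] A. Sannia, G. L. Giorgi, and R. Zambrini, *Exponential concentration and symmetries in Quantum Reservoir Computing*, arXiv:2505.10062.

[5] W. Xiong, Z. Holmes, A. Angrisani, Y. Suzuki, T. Chotibut, and S. Thanasilp, *Role of scrambling and noise in temporal information processing with quantum systems*, arXiv:2505.10080.

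[6] C. Wang, *Emergent recursive kernels in quantum reservoir computing*, arXiv:2610.34430.

[7] I. Nechita and C. Pellegrini, *Random repeated quantum interactions and random invariant states*, arXiv:0902.2634.

[8] M. B. Hastings, Phys. Rev. A **76**, 032315 (2007).

[9] C. E. González-Guillén, M. Junge, and I. Nechita, *On the spectral gap of random quantum channels*, arXiv:1811.08847.

[10] R. Zwanzig, J. Chem. Phys. **33**, 1338 (1960).

[11] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[12] S. Matsumoto and J. Novak, Int. Math. Res. Not. **2013**, 362 (2013); arXiv:0905.1992.

[13] C. Bordenave and B. Collins, *Strong asymptotic freeness for independent uniform variables on compact groups associated to non-trivial representations*, arXiv:2012.08759.

[14] *Moments of centered monomials in random permutation matrices*, arXiv:2612.13224.

[15] C. Dankert, R. Cleve, J. Emerson, and E. Livine, Phys. Rev. A **80**, 012304 (2009).

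[16] E. Meckes and M. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013); arXiv:1210.2681.

[17] B. Hajek, Adv. Appl. Probab. **14**, 502 (1982).

---

# Supplementary Material

## Proofs of the results stated in the main text

### Proof of Lemma 1

The variable $f$ is real, and $\mathbb Ef^p$ involves moments of order at most $pr\le K$. We may therefore take the Haar scrambler. Necessarily $c\le1$. Choose $C_0$ so large that $K^{C_0}\le D$ implies

$$K\le\sqrt D,\qquad K^7\le N^{c^2/32}. \tag{S1}$$

**Step 1: expansion in diagrams.** Let $X=\mathcal R_{\sigma_1}(\rho)$. Since $\Pi\mathcal V=\mathcal V\Pi=0$, we can replace $X$ and $\mathcal O$ in $f$ by $X'=X-\Pi X$ and $\mathcal O'=\mathcal O-\Pi\mathcal O$. These have traceless diagonal blocks, and $\|X'\|_1\le2$, $\|\mathcal O'\|\le2$. Furthermore,

$$\|P_lX'P_{l'}\|_2\le\sqrt{\mu_l\mu_{l'}},\qquad \|P_{l'}\mathcal O'P_l\|_2\le\sqrt{D_lD_{l'}/D}\ \mathbf 1_S(l)\mathbf 1_S(l'). \tag{S2}$$

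To see this, note that removing the trace of a block does not increase its Hilbert–Schmidt norm. The first bound is then Cauchy–Schwarz for $X^{1/2}P_lX^{1/2}$ and $X^{1/2}P_{l'}X^{1/2}$. The second holds because $P_{l'}\mathcal OP_l$ has rank at most $\min\{D_l,D_{l'}\}$.

Number the occurrences of $\mathcal V$ in $f^p$ by *nodes* $v=1,\dots,pr$, arranged in $p$ consecutive runs of length $r$, each in time order. A run has an *initial* and a *final* node, and non-final nodes are called *links*. Each link $v$ is followed by the injection of a pure state $\psi_v$, with Kraus operators

$$R_{v,x}=|\psi_v\rangle\langle x|\otimes I,\qquad x=1,\dots,d,\qquad \sum_xR_{v,x}^\dagger R_{v,x}=I.$$

Fix an orthonormal basis adapted to the sectors, and let $[i]$ be the sector of the basis vector $i$. Then

$$f^p=\sum_{i,j,i',j'}F(i,j,i',j')\prod_v\big(U_{i_vj_v}\bar U_{i'_vj'_v}-\mathbb E\,U_{i_vj_v}\bar U_{i'_vj'_v}\big),$$

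$$F=\prod_{v\text{ initial}}X'_{j_vj'_v}\prod_{v\text{ link}}\Big(\sum_{x_v}(R_{v,x_v})_{j_{v+1}i_v}(R_{v,x_v}^\dagger)_{i'_vj'_{v+1}}\Big)\prod_{v\text{ final}}\mathcal O'_{i'_vi_v}.$$

A *monotone word* $w$ of length $q\ge0$ is a sequence of transpositions $(u_1v_1),\dots,(u_qv_q)$ with $u_h<v_h$ and $v_1\le\dots\le v_q$. Its product is denoted by $\hat w$. We use the following result [11,12]. For a Haar unitary $V$ of dimension $D'\ge t$,

$$\mathbb E\prod_{v=1}^tV_{i_vj_v}\bar V_{i'_vj'_v}=D'^{-t}\sum_{a\in\mathfrak S_t}\sum_w\Big(\frac{-1}{D'}\Big)^{q}\prod_v\delta_{i_v,i'_{a(v)}}\delta_{j_v,j'_{b(v)}},\qquad b=a\hat w,$$

and the sum over monotone words converges absolutely.

Apply this in each sector. Monotone words on disjoint sets of nodes merge in exactly one way into a monotone word on their union. The same formula therefore holds for $U$, with the powers of $D'$ replaced by

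$$\prod_v\frac{\mathbf 1\{[i_v]=[j_v]\}}{D_{[i_v]}}\prod_{(uv)\in w}\frac{-\mathbf 1\{[i_u]=[i_v]\}}{D_{[i_v]}}.$$

Call a node *idle* if $a$ fixes it and it does not occur in $w$. Choosing the subtracted mean at a given set of nodes produces, up to sign, exactly the terms in which those nodes are idle. By inclusion–exclusion, only the pairs $(a,w)$ with no idle node survive. We call these pairs *diagrams*.

A labelling $\ell=(\ell_v)$ of the nodes by sectors is *compatible* if $\ell_u=\ell_v$ for all $(uv)\in w$. We then put $\ell'_u=\ell_{a^{-1}(u)}=\ell_{b^{-1}(u)}$. We have obtained $\mathbb Ef^p=\sum_{(a,w)}\mathcal A(a,w)$, summed over diagrams, where

$$|\mathcal A(a,w)|\le D^{-q}\sum_{\ell\text{ compatible}}\ \prod_v(D_{\ell_v}D_{\ell'_v})^{-1/2}\ \Big|\sum_{[i_v]=[j_v]=\ell_v}F(i,j,i',j')\Big|. \tag{S3}$$

From now on $i'_{a(v)}=i_v$ and $j'_{b(v)}=j_v$.

**Step 2: counting diagrams.** When both $v$ and $a(v)$ are links, define

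$$v^*=b^{-1}(a(v)+1).$$

Call $v$ *straight* if $v^*=v+1$ and *broken* otherwise. Let $g$ be the number of broken links. At most $2p$ nodes are neither straight nor broken.

If $v$ is straight and $v+1$ does not occur in $w$, then $a(v+1)=b(v+1)=a(v)+1$. Hence $a$ is determined by a list of at most $2p+g+2q$ pairs $(v,a(v))$. There are at most $K^{2q}$ words of length $q$, so at most $K^{4p+2g+6q}$ diagrams have given $g$ and $q$. Consequently,

$$\#\{\text{diagrams with }g+q=t\}\le K^{4p+7t}. \tag{S4}$$

**Step 3: a bound of order $\nu/\sqrt D$.** Fix $\ell$ and the Kraus indices $x=(x_v)$, and put

$$G_v=P_{\ell_{v+1}}R_{v,x_v}P_{\ell_v},\qquad G'_v=P_{\ell'_{v+1}}R_{v,x_v}P_{\ell'_v}.$$

Every index $i_v$ or $j_v$ occurs in $F$ once as a row index and once as a column index. The sum over $i,j$ is thus a product of traces. Its factors are the $G_v$, the $G_v'^\dagger$, and blocks of $X'$ and $\mathcal O'$.

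For each broken link, regard $G_vG_{a(v)}'^\dagger$ as one factor. Its row index $j_{v+1}$ and its column index $j_{v^*}$ are different variables. A trace with only one factor must therefore be the trace of a diagonal block of $X'$ or $\mathcal O'$, and it vanishes. A trace with two or more factors is bounded by the product of their Hilbert–Schmidt norms.

Define, with the convention $0/0=0$,

$$\chi_v=\frac{\|G_vG_{a(v)}'^\dagger\|_2^2}{\|G_v\|_2^2\,\|G'_{a(v)}\|_2^2}\le1,\qquad Y(\ell,x)=\prod_{v\text{ initial}}\mu_{\ell_v}\prod_{v\text{ link}}\frac{\|G_v\|_2^2}{D_{\ell_v}}\prod_{v\text{ final}}\mathbf 1_S(\ell_v).$$

Equations (S2) and (S3) give

$$|\mathcal A|\le D^{-q-p/2}\sum_{\ell\text{ compatible}}\sum_x\Big(Y(\ell,x)\,Y(\ell',x)\prod_{v\text{ broken}}\chi_v\Big)^{1/2}. \tag{S5}$$

Since $\sum_x\|P_jR_{v,x}P_l\|_2^2/D_l=(M_{\psi_v})_{jl}$, the sum of $Y$ over all $\ell,x$ equals $\nu^p$. The map $\ell\mapsto\ell'$ is injective, so Cauchy–Schwarz yields

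$$|\mathcal A|\le(\nu/\sqrt D)^p. \tag{S6}$$

**Step 4: suppression of broken links.** Call a broken link *backward* if $v^*\le v$ and *forward* if $v^*\ge v+2$. Let $h$ be the number of backward links. From (S5), $|\mathcal A|\le D^{-q}\sqrt{\Sigma_1\Sigma_2}$, where

$$\Sigma_1=\sum Y(\ell,x)\prod_{v\text{ backward}}\chi_v,\qquad \Sigma_2=\sum Y(\ell',x)\prod_{v\text{ forward}}\chi_v\le1.$$

Both sums run over compatible $\ell$ and all $x$. Below we drop the indicators $\mathbf 1_S$ and use $\sum_l\mu_l\le1$, together with the identity

$$\sum_{j,x}\|P_jR_{v,x}J\|_2^2=\|J\|_2^2\quad\text{for every operator }J. \tag{S7}$$

In $\Sigma_1$, note that $G'_{a(v)}=P_{\ell_{v^*}}R_{a(v),x_{a(v)}}P_{\ell_v}$. Bound $\chi_v$ by its sum over the $d$ possible Kraus indices in this operator, leaving $G_v$ unchanged. The result depends only on $(\ell_{v+1},x_v)$ and on the earlier labels $\ell_v,\ell_{v^*}$. Drop compatibility and sum over the nodes from last to first, summing $x_v$ together with $\ell_{v+1}$. By (S7), a backward link contributes at most $d/D$, and every other factor contributes at most $1$. Thus

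$$\Sigma_1\le(d/D)^h.$$

We sum $\Sigma_2$ in the same order of the unprimed nodes. To each node $z$ we assign variables and a factor of $Y(\ell',x)$ as follows.

- If $b(z)$ is initial, assign the variable $\ell_z$ and the factor $\mu_{\ell_z}$.
- Otherwise put $u=b(z)-1$ and $v=a^{-1}(u)$. Assign the variables $(\ell_z,x_u)$ and the factor $\|P_{\ell_z}R_{u,x_u}P_{\ell_v}\|_2^2/D_{\ell_v}$. In this case either $v$ is final or $z=v^*$.

Now drop compatibility. The case $v\ge z$ requires $v$ to be final or backward, so it occurs for at most $p+h$ nodes $z$. There we bound the factor by $1$, and the sum over the assigned variables costs $Ld\le N$.

For a forward link $v$, assign $\chi_v$ to $z=v^*$ and bound it by its sum over the $d$ Kraus indices in $G_v$. It then depends only on the variables of $z$ and on the earlier labels $\ell_v,\ell_{v+1}$. Summing from last to first, such a node contributes at most $d/D$ by (S7), and the remaining nodes contribute at most $1$. Hence

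$$\Sigma_2\le N^{p+h}(d/D)^{g-h}.$$

By (S1), $d/D\le N^{-c/2}$. If $h\ge cg/4$, the bound $\Sigma_2\le1$ gives $\Sigma_1\Sigma_2\le N^{-c^2g/8}$. Otherwise the last display gives $\Sigma_1\Sigma_2\le N^{p-cg/4}$. In both cases,

$$|\mathcal A|\le N^{p}\,N^{-c^2(g+q)/16}. \tag{S8}$$

**Step 5: decay in $r$.** For a link $v$ and basis vectors $i,j$, let $\xi_v(i,j)\in\mathbb C^d$ have components $(R_{v,x})_{ji}$. For every sector $l$ and unit vector $\phi\in\mathbb C^d$,

$$\frac1{D_l}\sum_{[i]=l}\sum_j|\xi_v(i,j)|^2=1,\qquad \frac1{D_l}\sum_{[i]=l}\sum_j|\langle\phi,\xi_v(i,j)\rangle|^2=\langle\phi|\operatorname{Tr}_B\omega_l|\phi\rangle\le\lambda. \tag{S9}$$

The factor of $F$ at a link $v$ is the inner product of $\xi_v(i'_v,j'_{v+1})$ and $\xi_v(i_v,j_{v+1})$. Let $\theta_v\in[0,1]$ be its squared modulus after both vectors are normalized, with $\theta_v=0$ if either vanishes. Put

$$\Theta(i,j)=\prod_{v\text{ initial}}|X'|_{j_vj_v}\prod_v\frac{\mathbf 1\{[i_v]=[j_v]\}}{D_{[j_v]}}\prod_{v\text{ link}}|\xi_v(i_v,j_{v+1})|^2,$$

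where $|X'|$ is the operator absolute value. Using $|X'_{jj'}|^2\le|X'|_{jj}|X'|_{j'j'}$ and $|\mathcal O'_{i'i}|\le2$ in (S3), we get

$$|\mathcal A|\le2^p\sum_{i,j}\Big(\Theta(i,j)\,\Theta(i',j')\prod_{v\text{ link}}\theta_v\Big)^{1/2}. \tag{S10}$$

Sum $\Theta$ from the last node to the first, treating $(i_v,j_{v+1})$ as one variable at each link. By (S9), $\sum\Theta\le2^p$.

Let $H$ be the set of straight links with $a(v)\ne v$. As no node is idle, $a$ has at most $2q$ fixed points. Thus $|H|\ge pr-2p-g-2q$. For $v\in H$,

$$(i'_{a(v)},j'_{a(v)+1})=(i_v,j_{v+1}).$$

Suppose that at least half of $H$ has $a(v)>v$. For these $v$, the number $\theta_{a(v)}$ compares $\xi_{a(v)}(i_{a(v)},j_{a(v)+1})$ with a vector determined by earlier unprimed variables. Inserted in $\sum\Theta(i,j)$, each of them gains a factor $\lambda$ by (S9).

Otherwise at least half of $H$ has $a(v)<v$. For these $v$, the number $\theta_v$ compares $\xi_v(i'_v,j'_{v+1})$ with a vector determined by earlier primed variables. Each of them gains a factor $\lambda$ in $\sum\Theta(i',j')$.

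In either case, bound the other $\theta$'s by $1$ and apply Cauchy–Schwarz to (S10). This gives

$$|\mathcal A|\le4^p\lambda^{|H|/4}\le4^p\lambda^{(pr-2p-g-2q)/4}. \tag{S11}$$

**Step 6: summation.** Let $t_0=\lceil384/c^2\rceil p$. By (S1), (S4) and (S8), the diagrams with $g+q>t_0$ contribute at most

$$N^{2p}\sum_{t>t_0}N^{-c^2t/32}\le N^{-10p}.$$

There are at most $K^{4p+8t_0}$ other diagrams. By (S6), (S11) and $1/\lambda\le d\le K$, each is at most

$$4^pK^{p+t_0}\min\{\nu/\sqrt D,\lambda^{r/4}\}^p.$$

The ratio $t_0/p$ depends only on $c$. Taking $p$-th roots and enlarging $C_0$ proves (5). ∎

### Proof of Theorem 1

Take $p=\kappa^2$ and $K=\kappa^3$, with $C$ sufficiently large compared with $C_0$. If $K^{C_0}>D$, the bounds in Theorems 1 and 2 are at least $2$ and hold trivially. We assume otherwise, so Lemma 1 applies for all $r\le T$.

**From fixed inputs to all inputs.** By the usual volume bound, the pure states of $A$ have a net of mesh $1/(2T+2)$ in trace norm with at most $(8T+9)^{2d}\le\kappa^{2d}$ elements. There are at most $\kappa^\kappa$ strings of net elements of length at most $T+1$.

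Let $\Gamma$ be a real-multilinear function of at most $T+1$ Hermitian matrices, with values in a normed space. Its multilinear norm $\|\Gamma\|$ for the trace norm is attained on pure states. Moving the arguments to the net one at a time changes the value by at most $\|\Gamma\|/2$. Hence $\|\Gamma\|$ is at most twice the maximum over the net.

By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-\kappa^2}$. For each string we use at most $5N^4$ functions: the three families below and one more in the proof of Theorem 2. The total failure probability is at most

$$5N^4\kappa^\kappa e^{-\kappa^2}\le e^{-\kappa^2/2}.$$

On the remaining event, each function is bounded, for all inputs, by $2e$ times its largest $L^p$ norm over pure inputs. We write $W_r=W_{\sigma_1\dots\sigma_r}$.

**First family.** The state $X=\mathcal R_{\sigma_1}(\omega_l)$ is supported on at most $\Delta$ sectors, and $\|X\|_2^2\le\|X\|\le d/D$. Therefore

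$$\sum_j\mu_j\le\min\{1,\sqrt{d\Delta/D}\}. \tag{S12}$$

For $E=\mathcal O$ or any Pauli string $E$, all $l$ and all $r\le T$, we obtain

$$|\operatorname{Tr}[E\,W_r(\omega_l)]|\le4eK^{C_0}\sqrt{d\min\{\Delta,D\}}/D. \tag{S13}$$

**Second family.** For the fixed state of part (a), the bound $\nu\le1$ gives

$$|\operatorname{Tr}[\mathcal O\,W_r(\rho_0)]|\le4eK^{C_0}/\sqrt D.$$

Inserting this and (S13) into Eq. (4) with $r=k$ proves (a).

**Third family.** In part (b), $\lambda^{T/4}\le e^{-Cn/4}\le N^{-11}$ and $K^{C_0}\le N$. Apply Lemma 1 with $r=T$ to all Pauli observables and to the states $I/N$ and $(I+E')/N$, where $E'\ne I$ is a Pauli string. By linearity,

$$|\operatorname{Tr}[E\,W_T(E')]|\le8eN^{-9}$$

for all Pauli strings $E,E'$ and all inputs. The Pauli coefficients of any observable, and those of any state, have absolute sum at most $N$. It follows that

$$\|W_T(\rho)\|_1\le8eN^{-7}\le N^{-6}\quad\text{for all states }\rho\text{ and all inputs.} \tag{S14}$$

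This applies in particular to $\rho_{k-T}$, however that state depends on $U$. Inserting (S13) and (S14) into Eq. (4) with $r=T$ proves (b). ∎

### Proof of Proposition 1

(i) If $\operatorname{Tr}_B\omega_l=|\psi\rangle\langle\psi|$, sector $l$ lies in $\psi\otimes\mathcal H_B$. Injecting $\psi$ leaves every state of this sector unchanged. Take orthonormal vectors $\phi_1,\phi_2$ in the sector and $\mathcal O=|\phi_1\rangle\langle\phi_1|-|\phi_2\rangle\langle\phi_2|$. The initial vector $U^{-k}\phi_1$ and the constant input $\psi$ give $\delta_k=1$.

(ii) After injecting $|+\rangle$, the parity has mean zero. In both cases, therefore, $\Pi\rho_k=I/N$. The rank at most doubles at each step and never exceeds $N/2$. Hence

$$\sum_{E\ne I}\delta_k(E)^2=N\operatorname{Tr}\rho_k^2-1\ge2^{\max\{n-k,1\}}-1,$$

and the sum runs over fewer than $N^2$ Pauli strings.

(iii) For a Pauli string $E$, write $U^\dagger EU=\pm E_A\otimes E_B$ and let $\sigma_k$ be an eigenstate of $E_A$. Then $|\operatorname{Tr}(E\rho_k)|=|\operatorname{Tr}[(I\otimes E_B)\rho_{k-1}]|$. Repeat this down to time $0$, and let $\rho_0$ be an eigenstate of the last string obtained. ∎

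### Proof of Theorem 2

For an input $\sigma$, put $\mathcal O_j=\mathcal R_\sigma^*(P_j)$, where the star denotes the adjoint map. These operators are positive and sum to $I$. Each is supported on the set $S_j$ of sectors adjacent to $j$. With $\sigma=\sigma_{k+1}$,

$$(\alpha^{k+1}-M_\sigma\alpha^k)_j=\operatorname{Tr}[\mathcal O_j(\rho_k-\Pi\rho_k)]. \tag{S15}$$

The fourth family consists of the vectors $(\operatorname{Tr}[\mathcal O_jW_r(\omega_l)])_j$, with the $\ell_1$ norm. They are multilinear in $\sigma_1,\dots,\sigma_r,\sigma$.

Apply Lemma 1 to component $j$ with $S=S_j$. Each sector lies in at most $\Delta$ of these sets, so by (S12) the corresponding values of $\nu$ sum to at most $\Delta\sqrt{d\Delta/D}$. By Minkowski's inequality, the $\ell_1$ norm of the vector has $L^p$ norm at most $K^{C_0}\sqrt d\,\Delta^{3/2}/D+N^{-9}$. On the event constructed above, it is therefore at most $\beta/(2T)$ for all inputs.

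Equations (4) and (S15) are linear in the trajectory. Thus any Hermitian solution $\varrho_k$ of Eq. (1), with population vector $y^k=(\operatorname{Tr}P_l\varrho_k)_l$, satisfies for $k\ge T$

$$\|y^{k+1}-M_{\sigma_{k+1}}y^k\|_1\le\frac\beta2\max_{1\le j<T}\|y^{k-j}\|_1+N^{-6}\|\varrho_{k-T}\|_1. \tag{S16}$$

The last term comes from (S14), since the $\mathcal O_j$ form a measurement. For a trajectory of states, the right side is at most $\beta$. ∎

### Proof of Corollary 1

Let $\varrho_k=\rho_k-\rho'_k$. Since $\beta\le1/4$, the bound (S13) is at most $1$ for every Pauli string. This gives $\|W_r(\omega_l)\|_1\le N$. As $T\le N$, Eq. (4) yields

$$\|\varrho_k\|_1\le\|y^k\|_1+N^2\max_{1\le j<T}\|y^{k-j}\|_1+N^{-6}\|\varrho_{k-T}\|_1. \tag{S17}$$

Put $u_k=\max\{\|y^k\|_1,N^{-3}\|\varrho_k\|_1\}\le2$. For $k\ge\tau+T$, let $u$ be the largest of the preceding $\tau+T$ values.

Apply (S16) to the last $\tau$ steps. Each error is at most $(\beta/2+N^{-3})u\le\beta u$, and $y^{k-\tau}$ has zero sum. Hence $\|y^k\|_1\le(1/4+\tau\beta)u\le u/2$. By (S17), also $N^{-3}\|\varrho_k\|_1\le u/2$. So $u_k\le u/2$, and induction proves the first claim.

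For $k\ge\tau+T$, Theorem 2 gives

$$\|\alpha^k-\pi^k\|_1\le\tfrac14\|\alpha^{k-\tau}-\pi^{k-\tau}\|_1+\tau\beta.$$

Iterating, and adding $|\delta_k(\mathcal O)|\le\beta$, proves the second claim. ∎

### Proof of Theorem 3

All constants below depend only on $\epsilon$, and $n$ is large. Fix an integer $r$ and a number $\zeta>0$ with

$$r\epsilon\ge2/\epsilon+2,\qquad 2r\,64^r\zeta^2\le1.$$

Let $J=|1\rangle\langle1|\otimes I$, and let $Q$ count the excitations in the memory.

**Step 1: excitations rarely return at low filling.** We claim that, for a small constant $\eta\in(0,1/8)$, with probability $1-e^{-\Omega(n)}$,

$$\|JU_l^{\,j}J\|\le\zeta\qquad\text{for }1\le j\le r,\quad 0\le l\le4\eta n. \tag{S18}$$

We use concentration of measure in the following form [16]. There is a universal $c_0>0$ such that any real function on $U(D')$ that is $b$-Lipschitz for $\|\cdot\|_2$ deviates from its Haar mean by at least $t$ with probability at most $2e^{-c_0D't^2/b^2}$.

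For $l=0$, $J$ vanishes on the sector. For $l\ge1$, it has rank $lD_l/n\le4\eta D_l$ there. The unit sphere of its range has a $1/4$-net with at most $9^{8\eta D_l}$ points. The norm in (S18) is at most twice the largest $|\langle\phi|U_l^{\,j}|\phi'\rangle|$ over pairs in this net.

Each such matrix element is $r$-Lipschitz, and it has mean zero by phase invariance. For given $j$ and $l$, the failure probability is thus at most

$$4\cdot9^{16\eta D_l}\exp[-c_0D_l\zeta^2/(8r^2)].$$

For small $\eta$ this is $e^{-\Omega(D_l)}$. Since $D_l\ge n$, a union bound proves the claim.

**Step 2: a positive drift.** Write $U=\sum_{x,y\in\{0,1\}}|x\rangle\langle y|\otimes U_{xy}$. Realize $t\le r$ consecutive steps with a separate input qubit for each step. The joint unitary is

$$\sum_{\mathbf x,\mathbf y\in\{0,1\}^t}|\mathbf x\rangle\langle\mathbf y|\otimes U_{\mathbf{xy}},\qquad U_{\mathbf{xy}}=U_{x_ty_t}\cdots U_{x_1y_1}.$$

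The operator $U_{\mathbf{xy}}$ changes $Q$ by $|\mathbf y|-|\mathbf x|$, the difference of the Hamming weights.

Suppose $x_t=1$ and $\mathbf y\ne0$. Choose $u\le u'$ with $y_u=x_{u'}=1$ and $u'-u$ minimal. The steps from $u$ to $u'$ form a factor $U_{11}$ or $U_{10}U_{00}^{\,u'-u-1}U_{01}$. This factor is the nonzero block of $JU[(I-J)U]^{u'-u}J$, which expands into at most $2^r$ signed products of operators $JU^jJ$. By (S18), and since $r\le\eta n$, we get $\|U_{\mathbf{xy}}\|\le2^r\zeta$ on the subspace $Q\le3\eta n$.

Start the memory in this subspace, and purify the inputs if they are mixed. The component $\mathbf y=0$ has norm at most $(1-\epsilon)^{t/2}$. The other components contribute at most $8^r\zeta$ to the norm of the part with $x_t=1$. The $t$-th discarded qubit is therefore excited with probability at most $2(1-\epsilon)^t+2\cdot64^r\zeta^2$.

Over $r$ steps, on average, at most $2/\epsilon+1$ excitations leave and at least $r\epsilon$ enter. If $\Phi$ is the $r$-step channel on the memory, then

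$$\langle\phi|\Phi^*(Q)-Q|\phi\rangle\ge\|\phi\|^2\quad\text{for all }\phi\text{ in the subspace }Q\le3\eta n. \tag{S19}$$

This holds for all admissible inputs.

**Step 3: the small sectors empty.** We use an operator version of the exponential drift argument [17]. With $\boldsymbol\sigma$ the tensor product of the $r$ inputs, define

$$\Lambda(\theta)=e^{\theta Q/2}\Phi^*(e^{-\theta Q})e^{\theta Q/2}=\sum_{\mathbf x,\mathbf y,\mathbf y'}\langle\mathbf y|\boldsymbol\sigma|\mathbf y'\rangle\,e^{-\theta(|\mathbf y|+|\mathbf y'|-2|\mathbf x|)/2}\,U_{\mathbf{xy}'}^\dagger U_{\mathbf{xy}}.$$

Then $\Lambda(0)=I$ and $\Lambda'(0)=Q-\Phi^*(Q)$. The first two derivatives have norm at most $8^rr^2e^r$ on $[0,1]$. By (S19), there is a constant $\theta>0$ such that $\|\Lambda(\theta)\|\le2$, and $\Lambda(\theta)\le1-\theta/2$ as a quadratic form on the subspace $Q\le3\eta n$.

For any unit vector $\phi$, the component of $e^{-\theta Q/2}\phi$ outside that subspace has norm at most $e^{-3\theta\eta n/2}$. Evaluating $\Lambda(\theta)$ on $e^{-\theta Q/2}\phi$ therefore gives the operator inequality

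$$\Phi^*(e^{-\theta Q})\le(1-\theta/2)\,e^{-\theta Q}+6e^{-3\theta\eta n/2}I.$$

Iterating over blocks of $r$ steps and using Markov's inequality, we obtain

$$\sum_{l\le\eta n}\alpha_l^k\le e^{\theta\eta n}\Big[(1-\theta/2)^{\lfloor k/r\rfloor}+\frac{12}\theta e^{-3\theta\eta n/2}\Big].$$

Exchanging $0$ and $1$ on every qubit gives the same estimate for $l\ge(1-\eta)n$. Let $P_*$ project onto all these sectors, at both ends. With probability $1-e^{-\Omega(n)}$,

$$\operatorname{Tr}(P_*\rho_k)\le e^{-\Omega(n)} \tag{S20}$$

for all $k\ge n^2/2$, all initial states and all admissible inputs.

**Step 4: comparison with a reservoir without small sectors.** Merge the sectors in $P_*$ into one. Let $\tilde U$ equal $U$ on the other sectors and be an independent Haar unitary on the merged one. This is the Haar scrambler of the new decomposition.

The smallest dimension is now at least $\binom n{\lfloor\eta n\rfloor}\ge2^{\eta n/2}$. The merged sector has input marginal $I/2$, and each remaining sector has marginal $\mathrm{diag}(1-l/n,l/n)$. Thus $\lambda\le1-\eta$. Theorem 1(b) applies with $T$ and $\kappa$ of order $n$. It gives error $e^{-\Omega(n)}$, with failure probability $e^{-\Omega(n^2)}$ per observable.

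For $k\ge n^2$, run the new reservoir from $\rho_{k-T}$ for $T$ steps with the same inputs, and call the result $\tilde\rho_k$. Theorem 1(b) covers this trajectory because it holds for all initial states.

For any state $\rho$,

$$\|U\rho U^\dagger-\tilde U\rho\tilde U^\dagger\|_1\le2\|(U-\tilde U)\rho^{1/2}\|_2\le4\sqrt{\operatorname{Tr}(P_*\rho)}.$$

Since $U$ commutes with $P_*$, telescoping along the true trajectory and using (S20) gives $\|\rho_k-\tilde\rho_k\|_1\le e^{-\Omega(n)}$. If $\tilde\Pi$ is the projection for the new decomposition, we also have

$$\|\Pi\rho_k-\tilde\Pi\tilde\rho_k\|_1\le\|\rho_k-\tilde\rho_k\|_1+2\operatorname{Tr}(P_*\rho_k).$$

Hence the original reservoir satisfies

$$|\delta_k(\mathcal O)|\le e^{-\Omega(n)}\qquad(k\ge n^2), \tag{S21}$$

uniformly in the initial state and the admissible inputs. By a union bound, (S21) holds for the whole given list. It also holds for the $4(n+1)$ observables $I\otimes\frac12\operatorname{Tr}_A[(E\otimes I)P_j]$, with $E\in\{I,X,Y,Z\}$.

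**Step 5: the classical chain.** Each $\mathcal R_\sigma^*(P_j)$ is a combination of four of these last observables, with coefficients in $[-1,1]$. By (S15) and (S21),

$$\|\alpha^{k+1}-M_{\sigma_{k+1}}\alpha^k\|_1\le e^{-\Omega(n)}\qquad(k\ge n^2).$$

Realize the chain (7) by overwriting random bits, as in the main text. Couple two copies by using the same positions and the same new values. After $n^2$ steps they agree, except with probability at most $n(1-1/n)^{n^2}\le ne^{-n}$. For $k\ge2n^2$, comparing over the last $n^2$ steps therefore gives

$$\|\alpha^k-\pi^k\|_1\le2ne^{-n}+n^2e^{-\Omega(n)}.$$

Together with (S21), this proves the theorem. ∎
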